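# The Kissing Number Limits the Fixed-Mass Modified Gibbs Sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Johnson and Flegal modified the Gibbs sampler so that each update jumps out of a ball of conditional probability $q$ around the current point. We determine how large $q$ can be, for targets with a Lebesgue density and Euclidean or maximum-norm balls. The algorithm needs a Metropolis correction. The corrected sampler inherits (almost everywhere) geometric ergodicity for all targets exactly when $q<1/\tau$, where $\tau$ is the strict kissing number of the norm. For larger $q$ no other correction helps: when $q>1/\tau$, there is a target with a geometrically ergodic Gibbs sampler on which every invariant blockwise sampler that avoids the balls fails to be geometrically ergodic.

## 1 Introduction

Let $X=(X_1,\ldots,X_m)$, with $X_i\in\mathbb R^{d_i}$, have a distribution $\varpi$ with a Lebesgue density. The random scan Gibbs sampler (GS) picks block $i$ with probability $p_i>0$ and redraws it from its full conditional. We call a kernel $P$ *geometrically ergodic* if, for some $\lambda<1$ and some finite function $M$,
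$$\|P^n(x,\cdot)-\varpi\|_{TV}\le M(x)\lambda^n\qquad\text{for all $n$ and $\varpi$-almost all }x .$$
For reversible $P$ we also use the spectral gap, $\operatorname{Gap}(P)=\inf_f\langle f,(I-P)f\rangle/\operatorname{Var}f$.

On discrete spaces the GS can be improved by not proposing the current value (Liu, 1996; Neal, 2024). Johnson and Flegal (2013) carried this idea to general spaces. Their conditional Metropolis–Hastings sampler (CMH) proposes from the full conditional restricted to the outside of a neighborhood of the current value. The neighborhood has either a fixed width or a fixed conditional mass $q$. For fixed mass, their convergence condition reads $q<\min\{1/2,1-\gamma\}$, where $\gamma$ is a drift rate of the GS.

We ask how far this condition can be improved. The fixed-mass algorithm must first be corrected, since as stated it need not preserve $\varpi$. We then show that $\gamma$ can be dropped exactly when $q$ is below the reciprocal of a kissing number. For Euclidean balls in dimensions 1, 2 and 3 the thresholds are $1/2$, $1/5$ and $1/12$. For cubes in dimension $d$ the threshold is $2^{-d}$. The obstruction above the threshold applies to every invariant blockwise update that avoids the neighborhoods, reversible or not, under random or systematic scan.

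General inheritance theorems for Metropolis-within-Gibbs samplers assume uniform control of the conditional updates (Roberts and Rosenthal, 1997; Jones et al., 2014; Qin et al., 2023; Kwon et al., 2026). Our task is to decide when such control holds. The geometry comes from nearest-neighbor graphs, whose degrees are bounded in terms of the dimension (Stone, 1977), and more precisely by kissing numbers (Zeger and Gersho, 1994; Miller et al., 1997). Points that belong to many neighborhoods are known as *hubs* (Radovanović et al., 2010). We adapt that degree argument and its extremal configuration. The main new steps are to show that hubs are the only obstruction to a spectral gap, and to build a target whose hubs trap every admissible sampler but not the GS.

Section 2 gives the algorithm and the main results, and Section 3 treats Gaussian examples. The proofs are in Section 4.

## 2 The Fixed-Mass Modification

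### 2.1 The corrected algorithm

Fix a block, and let $\nu$ be its full conditional on $\mathbb R^d$. Let $\|\cdot\|$ be the Euclidean or the maximum norm. It may be composed with an invertible linear map depending measurably on the other blocks, so ellipsoids and rectangles are included. For $0<q<1$, let $r(x)$ be the smallest radius for which
$$B(x)=\{y:\|y-x\|<r(x)\}\quad\text{satisfies}\quad \nu(B(x))=q .$$
The function $r$ is positive and 1-Lipschitz.

The fixed-mass CMH proposes $y$ from $\nu$ restricted to $B(x)^c$. Johnson and Flegal always accept, because $B(x)$ and $B(y)$ have the same mass. However, $y\notin B(x)$ does not imply $x\notin B(y)$, so the reverse proposal may be impossible. The Hastings ratio is in fact $I(x\notin B(y))$. This issue does not arise for their fixed-width neighborhoods, which we do not consider.

Call a pair $x,y$ *free* if $\|x-y\|\ge\max\{r(x),r(y)\}$, and *blocked* otherwise. The *corrected* update $K$ moves from $x$ according to
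$$\frac{I(x,y\text{ free})}{1-q}\,\nu(dy)$$
and stays at $x$ with the remaining probability. It is reversible with respect to $\nu$. Let $P_{CMH}$ be the random scan of these updates, with the same $p_i$ as the GS.

Other corrections are possible. Call a kernel *avoiding* if it preserves $\nu$ and, from each $x$, either stays at $x$ or moves outside $B(x)$. The corrected update is one such kernel.

The *strict kissing number* $\tau$ is the largest number of unit vectors in $\mathbb R^d$ whose pairwise distances all exceed 1. For the maximum norm $\tau=2^d$: the vertices of the cube qualify, and two vectors in one closed orthant do not. For the Euclidean norm, $\tau=2,5,12$ when $d=1,2,3$ (Schütte and van der Waerden, 1953, for $d=3$). The classical cap-covering bound gives $\tau\ge(2/\sqrt3)^d$. For both norms, $\tau\ge4$ when $d\ge2$.

### 2.2 Convergence

Below the threshold no drift rate is needed.

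**Theorem 1.** *Suppose each block $i$ has strict kissing number $\tau_i$ and uses a mass $q_i<1/\tau_i$. Then*
$$\min_i\frac{1-\tau_iq_i}{578(1-q_i)}\operatorname{Gap}(P_{GS})\le\operatorname{Gap}(P_{CMH})\le\max_i\frac1{1-q_i}\operatorname{Gap}(P_{GS}),$$
*and $P_{CMH}$ is geometrically ergodic if and only if $P_{GS}$ is.*

*The lower bound is sharp apart from the factor 578. For every $d$, either norm and every $q<1/\tau$, the infimum of $\operatorname{Gap}(P_{CMH})/\operatorname{Gap}(P_{GS})$ over targets having such a block is at most $(1-\tau q)/(1-q)$.*

For the converse, consider targets on $\mathbb R^d\times\mathbb R$. Let $P_1$ be an update of $X_1$, and let $P_2$ be *any* update of $X_2$ that preserves its full conditional. Let $P$ be $p_1P_1+p_2P_2$, $P_1P_2$ or $P_2P_1$, and put
$$\beta(k)=\int\|P^k(x,\cdot)-\varpi\|_{TV}\,\varpi(dx).$$

**Theorem 2.** *Let $d\ge2$ and $1/\tau\le q<1$. There is a target with a smooth positive density on $\mathbb R^d\times\mathbb R$ whose GS is uniformly ergodic, and a constant $c>0$, such that the following hold for all $k\ge1$.*

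*(a) If $q>1/\tau$, then $\beta(k)\ge c/k$ whenever $P_1$ is avoiding.*

*(b) If $q=1/\tau$, then $\beta(k)\ge c/k^3$ when $P_1$ is the corrected update.*

*In neither case is $P$ geometrically ergodic.*

The case $d=1$ is covered by Proposition 1 below.

One attraction of a fixed mass was that no proposal would be rejected. The same threshold decides whether that property is compatible with invariance.

**Theorem 3.** *If $q\le1/\tau$, every distribution $\nu$ with a density on $\mathbb R^d$ admits a reversible kernel that always moves outside $B(x)$. If $q>1/\tau$, some finite Gaussian mixture admits no invariant kernel with this property.*

The first assertion is an existence statement for a single conditional. We do not give an algorithm for it.

## 3 Examples

### 3.1 Normal-Normal model

Johnson and Flegal study the bivariate Normal target with
$$X_1\mid X_2\sim N(X_2,1),\qquad X_2\mid X_1\sim N(X_1/2,\,1/2),$$
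whose GS is geometrically ergodic. Both coordinates use intervals of mass $q$.

**Proposition 1.** *For this target:*

*(a) the uncorrected CMH does not preserve $\varpi$ for any $q\in(0,1)$;*

*(b) the corrected CMH is geometrically ergodic if and only if $q<1/2$;*

*(c) if $q>1/2$ and both coordinates use avoiding updates, the absorbing states have positive probability under $\varpi$.*

Part (b) replaces their range $q<0.25$, which by (a) cannot describe convergence of the uncorrected chain to $\varpi$. The lack of invariance is also visible in their Table 2, which reports squared jump distances 2.05, 3.60 and 6.19 times that of the GS. In stationarity, an invariant update of $X_i$ has mean squared jump at most $4E\operatorname{Var}(X_i\mid X_{-i})$, which is only twice the Gibbs value.

### 3.2 Random effects and large Gaussian blocks

Their random effects example has a geometrically ergodic GS with three blocks: $\theta\in\mathbb R^3$ with balls, a scalar mean with intervals, and two precisions with rectangles. By Theorem 1, the corrected fixed-mass sampler is geometrically ergodic whenever the three masses are below $1/12$, $1/2$ and $1/4$, respectively.

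The $\theta$ block is an isotropic Gaussian whose dimension is the number of subjects. Even for such a block, the usable mass is exponentially small in the dimension. Let $\varphi=(1+\sqrt5)/2$ and
$$\kappa_0=\tfrac12(\log\varphi-\varphi^{-3})\approx0.1226 .$$

**Proposition 2.** *Let $\nu=N(0,I_d)$, use Euclidean balls, and let $q=e^{-\kappa d}$ for a fixed $\kappa>0$. For some $c>0$ and all large $d$, the corrected update satisfies*
$$\operatorname{Gap}(K)\le e^{-cd}\quad\text{if }\kappa<\kappa_0,\qquad\qquad|\operatorname{Gap}(K)-1|\le e^{-cd}\quad\text{if }\kappa>\kappa_0 .$$

An exact Gibbs draw has gap 1. So on one side of $\kappa_0$ the modification destroys the gap, and on the other it barely changes it.

## 4 Appendix

### 4.1 Preliminaries

We use four known results.

**(F1)** An irreducible reversible chain is geometrically ergodic if and only if its operator on mean-zero $L^2$ functions has norm below 1 (Roberts and Rosenthal, 1997; Roberts and Tweedie, 2001). For any geometrically ergodic chain, $M$ can be chosen $\varpi$-integrable (Nummelin and Tuominen, 1982).

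**(F2)** Suppose a stationary reversible chain, conditioned on being in $S$, leaves $S$ with probability at least $h$ for every $S$ of probability at most $1/2$. Then its gap is at least $h^2/2$ (Lawler and Sokal, 1988).

**(F3)** Suppose each conditional update is reversible, with Dirichlet form between $c_1$ and $c_2$ times the conditional variance. Then the Dirichlet form of the random scan lies between $c_1$ and $c_2$ times that of the GS (Qin et al., 2023, Theorem 2).

**(F4)** A closed set $\omega\subset\mathbb R^d\times\mathbb R^d$ supports a coupling of $\nu$ with itself if $\nu(U)+\nu(V)\le1$ for all compact $U,V$ with $(U\times V)\cap\omega=\emptyset$ (Strassen, 1965).

The first lemma is a form of the degree bound for nearest-neighbor graphs.

**Lemma 1.** *Let $Y$ be a compact set such that $y\notin B(x)$ and $x\in B(y)$ for all $y\in Y$. Then $Y$ is covered by $B(y_1),\ldots,B(y_k)$ for some $y_1,\ldots,y_k\in Y$ with $k\le\tau$. If $k=\tau$, these balls also cover $B(x)$.*

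*Proof.* Translate so that $x=0$. We first claim that
$$\|u-v\|>\|u\|\ge\|v\|>0\quad\Longrightarrow\quad\Big\|\frac u{\|u\|}-\frac v{\|v\|}\Big\|>1.\tag{1}$$
Indeed, scale so that $\|u\|=1$ and write $v=t\hat v$ with $\|\hat v\|=1$ and $0<t\le1$. Then $1<\|u-v\|\le(1-t)+t\|u-\hat v\|$.

Choose $y_1$ of largest norm in $Y$, then $y_2$ of largest norm in $Y\setminus B(y_1)$, and so on. For $i<j$,
$$\|y_i-y_j\|\ge r(y_i)>\|y_i\|\ge\|y_j\|.$$
By (1), the process stops after $k\le\tau$ steps. An uncovered $z\in B(0)$ is nonzero and satisfies $\|y_i-z\|>\|y_i\|>\|z\|$ for every $i$. It would supply one more direction, so it cannot exist when $k=\tau$. ∎

By inner regularity of $\nu$, Lemma 1 gives
$$g(x):=\nu\{y:x,y\text{ free}\}\ge\delta:=1-\tau q\qquad\text{for every }x.\tag{2}$$

Next we construct a hub. Take unit vectors $u_1,\ldots,u_\tau$ and $0<\varepsilon<1/4$ with $\|u_i-u_j\|>1+4\varepsilon$ for $i\ne j$. Put
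$$v_0=-u_1,\qquad v_j=u_j-u_1\quad(1\le j\le\tau),$$
and choose $v_{\tau+1}$ with $\|v_{\tau+1}-v_0\|=3$. Note that $v_1=0$. When $d\ge2$, a small perturbation ensures that none of $v_2,\ldots,v_{\tau+1}$ is a multiple of $v_0$.

For $s>0$, let $H_j(s)$ be the closed ball with center $sv_j$ and radius $\varepsilon s$. These balls are disjoint. Let $\theta(s)=\Pr(\|Z\|>\varepsilon s)$ for $Z\sim N(0,I_d)$, and consider the mixture
$$\nu_s=\sum_{j=0}^{\tau+1}w_j\,N(sv_j,I_d),\qquad w_1=\cdots=w_\tau=w.\tag{3}$$

**Lemma 2.** *If $w_0+w+\theta(s)<q$, then $H_0\subset B(z)$ for every $z\in H_0\cup\cdots\cup H_\tau$. The complement of this union has $\nu_s$-mass at most $w_{\tau+1}+\theta(s)$.*

*Proof.* Let $z\in H_j$ with $1\le j\le\tau$. The closed ball with center $z$ and radius $(1+2\varepsilon)s$ contains $H_0$ and misses every $H_i$ with $i\notin\{0,j\}$. Its mass is at most $w_0+w+\theta(s)<q$, so it lies inside $B(z)$. For $z\in H_0$, argue in the same way with radius $2\varepsilon s$. The last assertion is immediate. ∎

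### 4.2 Proof of Theorem 1

The Dirichlet form of $K$ is $D(f)/(1-q)$, where
$$D(f)=\frac12\iint I(x,y\text{ free})\,(f(x)-f(y))^2\,\nu(dx)\nu(dy).$$
Clearly $D(f)\le\operatorname{Var}_\nu f$. By (F3), the gap bounds follow once we show
$$D(f)\ge\frac{\delta}{578}\operatorname{Var}_\nu f.\tag{4}$$

**The case $d\ge2$.** Let $a=\nu(S)\in(0,1/2]$, and let $Q(S)$ be the $\nu\times\nu$ measure of the free pairs in $S\times S^c$. We claim that
$$Q(S)\ge a^2/16.\tag{5}$$

Choose $\rho$ so that $S_-=\{x\in S:r(x)\le\rho\}$ has mass at least $3a/4$ and $S_+=\{x\in S:r(x)\ge\rho\}$ has mass at least $a/4$. Define
$$L=\{y\notin S:\ r(y)\ge\rho,\ \nu(B(y)\cap S)<a/2\}.$$
Each $y\in L$ forms a free pair with every point of $S_-\setminus B(y)$, a set of mass at least $a/4$. Hence
$$Q(S)\ge\frac a4\,\nu(L).\tag{6}$$

Now fix $x\in S_+$. Let $Y$ be the set of points outside $S\cup L\cup B(x)$ that form a blocked pair with $x$. Each $y\in Y$ has $r(y)>\|y-x\|\ge r(x)\ge\rho$. Since $y\notin L$, it follows that $\nu(B(y)\setminus S)\le q-a/2$.

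If $Y$ is nonempty, then $q\ge a/2$. Applying Lemma 1 to compact subsets of $Y$ gives
$$\nu\big((B(x)\cup Y)\setminus S\big)\le q+(\tau-1)(q-a/2)\le1-\frac{3a}2,$$
because $\tau q\le1$ and $\tau\ge4$. If $Y$ is empty, the final bound still holds, since $q\le1/4\le1-3a/2$.

Thus the points of $S^c$ that form a free pair with $x$ have mass at least
$$1-a-\nu(L)-(1-3a/2)=a/2-\nu(L).$$
Integrating over $S_+$ gives $Q(S)\ge\frac a4\,(a/2-\nu(L))$. Adding this to (6) proves (5).

Consider the auxiliary kernel $I(x,y\text{ free})\nu(dy)/g(x)$, which is reversible with respect to $g\,d\nu$. For any partition into two sets, let $S$ be the one of smaller $\nu$-mass. By (5),
$$\int_Sg\,d\nu\le Q(S)+a^2\le17\,Q(S).$$
So (F2) applies with $h=1/17$. Together with (2), it gives
$$D(f)\ge\frac1{578}\inf_c\int(f-c)^2g\,d\nu\ge\frac\delta{578}\operatorname{Var}_\nu f .$$

**The case $d=1$.** Transform by the distribution function of $\nu$, so that $\nu$ becomes uniform on $[0,1]$. The interval between two blocked points lies in one of their neighborhoods. Hence $u,v$ are free whenever $|u-v|>q=(1-\delta)/2$.

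Let $I=[0,\frac14]$ and $J=[\frac34,1]$. Write $m_I,m_J$ and $\sigma_I^2,\sigma_J^2$ for the means and variances of $f$ on these intervals. All pairs in $I\times J$ are free, so
$$16D(f)\ge\sigma_I^2+\sigma_J^2+(m_I-m_J)^2.$$
With $c=(m_I+m_J)/2$, this implies $\int_{I\cup J}(f-c)^2\le4D(f)$.

Every $u\in[\frac14,\frac12]$ forms a free pair with every $v\in[1-\delta/4,1]$. Average the inequality
$$(f(u)-c)^2\le2(f(u)-f(v))^2+2(f(v)-c)^2$$
over these $v$, integrate over $u$, and treat $[\frac12,\frac34]$ symmetrically. The result is
$$\int_{1/4}^{3/4}(f-c)^2\le\frac8\delta\Big(D(f)+\frac14\int_{I\cup J}(f-c)^2\Big)\le\frac{16}\delta D(f).$$
Therefore $\operatorname{Var}_\nu f\le20D(f)/\delta$, which proves (4).

**Geometric ergodicity.** The Dirichlet form of $P_{GS}$ is at most the variance, and every $q_i<1/2$. Thus both spectra are bounded away from $-1$, and each operator has norm below 1 exactly when its gap is positive.

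It remains to check irreducibility when the gap is positive. By (2), acceptance probabilities are bounded below. Once every block has moved, the law of either chain has a Lebesgue density. So for almost every $x$, the part of $P^n(x,\cdot)$ singular to $\varpi$ tends to zero. An operator norm below 1 then gives convergence in total variation, and hence irreducibility on a set of full measure. The equivalence follows from (F1).

**Sharpness.** For small $\eta>0$, take in (3)
$$w_0=\eta,\qquad w=q-2\eta,\qquad w_{\tau+1}=\delta+(2\tau-1)\eta,$$
with $s$ so large that $\theta(s)<\eta$. Let $X_1\sim\nu_s$, let $X_2$ be an independent standard Normal, and let $p_1=p_2=1/2$. Then $\operatorname{Gap}(P_{GS})=1/2$. By Lemma 2, the test function $I(X_1\in H_0)$ gives
$$\operatorname{Gap}(P_{CMH})\le\frac12\cdot\frac{\delta+2\tau\eta}{(1-q)(1-2\eta)} .$$
Let $\eta\to0$. ∎

### 4.3 Proof of Theorem 2

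Let $X_2$ be standard Cauchy. Given $X_2=s\in\mathbb R$, let $X_1$ have the law (3). Equivalently,
$$X_1=X_2v_J+Z,$$
where $\Pr(J=j\mid X_2)=w_j$ and $Z\sim N(0,I_d)$ is independent of $(J,X_2)$. The weights are as follows.

- In case (a), $w_0=\eta$, $w=(1-\eta)/\tau$ and $w_{\tau+1}=0$. Here $\eta\in(0,1/2)$ is a constant so small that $w_0+w<q$.
- In case (b), $w_0=\eta(s)$, $w=q-2\eta(s)$ and $w_{\tau+1}=(2\tau-1)\eta(s)$, where $\eta(s)=(1+s^2)^{-1/4}/(4\tau)$.

In both cases the density is smooth and positive, and Lemma 2 applies for all large $s$.

**The GS is uniformly ergodic.** Since $v_1=0$ and $w\ge1/(2\tau)$, the conditional density of $X_1$ is bounded below on $[-1,1]^d$, uniformly in $s$. The marginal density of $X_1$ is bounded. So for $X_1\in[-1,1]^d$, the conditional density of $X_2$ is uniformly bounded below on $[-1,1]$. Updating $X_1$ and then $X_2$ shows that $P_{GS}^2(x,\cdot)$ dominates a fixed positive multiple of Lebesgue measure on $[-1,1]^{d+1}$, for every $x$. This is Doeblin's condition.

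**The trap.** Define
$$S_n=\{(x,s):s\ge n,\ x\in H_0(s)\},\qquad E_n=\{J=0,\ X_2\ge n\}.$$
Because the balls $H_j(s)$ are disjoint, the events $\{X\in S_n\}$ and $E_n$ differ with probability at most $\theta(n)$. Hence $\varpi(S_n)\asymp n^{-1}$ in case (a), and $\varpi(S_n)\asymp n^{-3/2}$ in case (b). We show that, for a chain started from $\varpi$, each update moves from $S_n$ to $S_n^c$ with probability $O(n^{-2})$.

**Updates of $X_2$.** The idea is that $X_1$ alone almost determines whether $X\in S_n$. Choose a linear functional $\ell$ with $\ell(v_0)=1$. For small $\alpha>0$, the closed cone
$$C=\{x:\|x-\ell(x)v_0\|\le\alpha\,\ell(x)\}$$
meets each set $\mathbb Rv_j$, $j\ge1$, only at the origin. So $W_n=\{x\in C:\ell(x)\ge n\}$ is at distance at least a constant times $n$ from all of these sets.

Suppose $n$ is large and $\|Z\|\le\sqrt n$. If $J\ge1$, then $X_1\notin W_n$. If $J=0$, then $X_1\in W_n$ exactly when $X_2+\ell(Z)\ge n$. Thus $\{X_1\in W_n\}$ and $E_n$ can differ only if $\|Z\|>\sqrt n$, or if $\|Z\|\le\sqrt n$ and $|X_2-n|\le|\ell(Z)|$. The Cauchy density is $O(n^{-2})$ on $[n/2,2n]$, so these events have probability $O(n^{-2})$. Consequently
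$$\varpi\big(S_n\,\triangle\,(W_n\times\mathbb R)\big)=O(n^{-2}).\tag{7}$$

An update of $X_2$ does not change membership in $W_n\times\mathbb R$. If it leaves $S_n$, then either the old state lies in $S_n\setminus(W_n\times\mathbb R)$ or the new state lies in $(W_n\times\mathbb R)\setminus S_n$. Both states have law $\varpi$, so (7) bounds the probability of this.

**Updates of $X_1$.** In case (a), Lemma 2 shows that an avoiding update can enter $H_0(s)$ only from outside $H_0(s)\cup\cdots\cup H_\tau(s)$. The probability of entering $S_n$ is therefore at most $\theta(n)$. By invariance, this equals the probability of leaving $S_n$.

In case (b), Lemma 2 shows that the corrected update moves from a point of $S_n$ with probability at most
$$\frac{w_{\tau+1}+\theta(s)}{1-q}=O(n^{-1/2}).$$
Multiplying by $\varpi(S_n)$ gives $O(n^{-2})$.

**Conclusion.** For each of the three scans, a union bound gives
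$$\beta(k)\ge\int_{S_n}\big(P^k(x,S_n)-\varpi(S_n)\big)\,\varpi(dx)\ge\varpi(S_n)-\varpi(S_n)^2-\frac{Ak}{n^2},$$
where $A$ does not depend on the updates. Take $n$ to be a large constant times $k$ in case (a), and a large constant times $k^2$ in case (b). This yields the stated bounds. By (F1), geometric ergodicity would force $\beta(k)$ to decay geometrically. ∎

### 4.4 Proof of Theorem 3

Let $q\le1/\tau$. The set of free pairs is closed and symmetric. By (F4), it supports a coupling provided $\nu(U)+\nu(V)\le\tau q$ whenever $U,V$ are nonempty compact sets and all pairs in $U\times V$ are blocked.

Assume without loss of generality that $\max_Ur\le\max_Vr$, and let $x$ maximize $r$ on $U$. Any $y\in V$ with $r(y)\ge r(x)$ satisfies $U\subset B(y)$. In particular, $\nu(U)\le q$.

Let $Y=V\setminus B(x)$. If $Y$ is empty, then $\nu(U)+\nu(V)\le2q\le\tau q$. Otherwise apply Lemma 1 to $Y$. Since $r>r(x)$ on $Y$, the set $Y$ is disjoint from $U$, and each of the $k$ covering balls contains $U$. Hence
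$$\nu(V)\le\begin{cases}q+k\,(q-\nu(U)),&1\le k<\tau,\\ \nu(U)+\tau\,(q-\nu(U)),&k=\tau.\end{cases}$$
Both alternatives give $\nu(U)+\nu(V)\le\tau q$. Symmetrize the coupling and disintegrate it. On the exceptional null set of starting points, use $\nu$ conditioned on $B(x)^c$. This is the required kernel.

If $q>1/\tau$, take $\nu_s$ with the weights of case (a) above. By Lemma 2, an invariant kernel that always leaves $B(x)$ would force $\nu_s(H_0)\le\theta(s)$. But $\nu_s(H_0)\ge\eta(1-\theta(s))$, a contradiction for large $s$. ∎

### 4.5 Proof of Proposition 1

Standardize the conditional being updated, so that $\nu=N(0,1)$. Then $r(x)$ is strictly increasing in $|x|$.

(a) Consider
$$\iint I(y\in B(x))\,(x^2-y^2)\,\nu(dx)\nu(dy).$$
Pairs that also have $x\in B(y)$ cancel by symmetry. The remaining pairs have $r(y)\le|x-y|<r(x)$, and so $x^2>y^2$. They have positive measure, since they include all pairs near $(x_0,0)$ when $x_0$ is slightly larger than $r(0)$. The integral is therefore positive, which means
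$$\iint I(y\in B(x))\,y^2\,\nu(dx)\nu(dy)<q.$$
So one uncorrected update raises the second moment above 1. The quadratic form in the exponent of the joint density is the squared standardized coordinate plus a function of the other coordinate. Its mean strictly increases under either update, and hence under their mixture.

(b) For $q<1/2$, apply Theorem 1. For $q\ge1/2$, every interval $B(y)$ contains 0 in its interior. By dominated convergence, $g(x)\to0$ as $x\to0$. Thus the holding probability of $P_{CMH}$ tends to 1 at the origin of $\mathbb R^2$. Indicators of small discs about the origin show that the gap is zero, and (F1) applies.

(c) Let $z>0$ be the $q$-quantile of $\nu$. Every $B(y)$ contains $G=(-z,z)$. An avoiding kernel can therefore end in $G$ only by staying at a point of $G$. By invariance, almost every point of $G$ stays with probability 1. So almost every state whose two standardized coordinates both lie in $G$ is absorbing. These states include almost all of a neighborhood of the origin. ∎

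### 4.6 Proof of Proposition 2

Suppose $\|y\|=a\sqrt d$. By rotation invariance and Cramér's theorem,
$$-\frac1d\log\nu\{z:\|z-y\|<b\sqrt d\}\to\Lambda(a,b)=\sup_{t\ge0}\Big\{\tfrac12\log(1+2t)+\frac{ta^2}{1+2t}-tb^2\Big\}.$$
The function $\Lambda$ is continuous near $(1,1)$. At that point the supremum is attained when $1+2t=\varphi$, and $\Lambda(1,1)=\kappa_0$. We also use the fact that the Gaussian mass of a ball decreases as its center moves away from the origin.

If $\kappa<\kappa_0$, choose $\varepsilon\in(0,1)$ with $\Lambda(1-\varepsilon,1+2\varepsilon)>\kappa$. For large $d$, every $y$ in the shell
$$A=\{y:(1-\varepsilon)\sqrt d\le\|y\|\le(1+\varepsilon)\sqrt d\}$$
has $r(y)>(1+2\varepsilon)\sqrt d$. Its neighborhood then contains $H=\{x:\|x\|\le\varepsilon\sqrt d\}$. Testing with the indicator of $H$ gives
$$\operatorname{Gap}(K)\le\frac{\nu(A^c)}{(1-q)\,\nu(H^c)},$$
which is exponentially small.

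If $\kappa>\kappa_0$, choose $\varepsilon\in(0,1)$ with $\Lambda(1+\varepsilon,1-\varepsilon)<\kappa$. For large $d$, we have $r(y)\le(1-\varepsilon)\sqrt d$ whenever $\|y\|\le(1+\varepsilon)\sqrt d$. So for every $x$,
$$1-g(x)\le\Delta:=q+\nu\{\|y\|>(1+\varepsilon)\sqrt d\}+\nu\{\|y\|<(1-\varepsilon)\sqrt d\},$$
and $\Delta$ is exponentially small. For mean-zero $f$, apply $(f(x)-f(y))^2\le2f(x)^2+2f(y)^2$ to the blocked pairs. This gives $D(f)\ge(1-2\Delta)\operatorname{Var}_\nu f$, and hence
$$1-2\Delta\le\operatorname{Gap}(K)\le\frac1{1-q}.\qquad∎$$
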